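\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ellbar}{\underline{\ell}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Classical Solutions of a Running-Maximum Control Problem\\ for Data Center Electricity Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
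\maketitle

\begin{abstract}
The aim of this paper is to solve in the classical sense the HJB system of a finite horizon control problem for a reflected diffusion and its running maximum. Carmona and Cui introduced the problem as a model of a data center facing peak charges, and characterized its value function as a viscosity solution. Under their assumptions, we prove that before the terminal time the value function is $C^{1,2,1}$ on the closed wedge, corner included. We also show that there is a unique optimal control, given by a feedback which is nondecreasing in the current peak.

Classical solvability holds for any number of loads driven by independent noises with constant positive volatilities. We require a compact control set, a Lipschitz drift with linear growth in the loads, and costs whose local H\"older norms grow polynomially. The value function is then $C^1$ in time and $C^2$ in the loads up to the boundary, before the terminal time, and the boundary conditions hold pointwise.

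In the same setting, for $h$ positive, continuous and nondecreasing, we prove that comparison between semicontinuous viscosity sub- and supersolutions with growth $e^{Rh(R)}$ holds if and only if $\int^\infty dR/h(R)=\infty$. For a single load, the growth needs to be restricted only along the diagonal.
\end{abstract}

\section{Introduction}

The electricity bill of a large data center depends on the highest load it draws during the billing period, and the center may also be paid for lowering its consumption when the grid is under stress. Carmona and Cui \cite{CC} recently proposed a stochastic control model for the response to these two signals. The load $L$ is a mean-reverting diffusion with controlled drift, reflected at a floor $\ellbar$, and the peak charge is a function of its running maximum $M$. The pair $(L,M)$ lives in the wedge $\{\ellbar\le\ell\le m\}$. The Hamilton-Jacobi-Bellman (HJB) equation comes with a Neumann condition on one side of the wedge and an oblique condition on the other.

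The main theorem of \cite{CC} states that the value function $v$ is a viscosity solution of this system, and that it is unique among continuous solutions with polynomial growth. The authors call this uniqueness conditional; its proof refers to the corner construction of Dupuis and Ishii \cite{DI}. The regularity obtained is local Lipschitz continuity in space and $1/2$-H\"older continuity in time. This does not produce an optimal policy, since the candidate feedback is a function of $v_\ell$, and the existence of an optimal control is not established there.

Standard parabolic theory does not supply the missing regularity. There is no diffusion in the variable $m$, the condition on the diagonal involves precisely the derivative in that variable, and the intervals $[\ellbar,m]$ on which the equation is parabolic shrink to a point at the corner. Moreover, the coefficients are only continuous in time.

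\vskip 2pt
The control of a running maximum goes back to Heinricher and Stockbridge \cite{HS}. Explicit or smooth solutions have been found for a number of time-homogeneous problems; see \cite{HS,Pe,WZ}, and \cite{BHY} for an approach by duality. The general theory is a theory of viscosity solutions, developed in \cite{Ba,BDR,BPZ,KPZ}, and it allows for controlled and degenerate volatilities, which we do not. Comparison theorems for oblique problems in domains with corners can be found in \cite{DI,IK}. We are not aware of an earlier classical solvability theorem which covers the finite horizon system of \cite{CC}.

\vskip 2pt
We work with $d\ge1$ reflected loads, each with its own running maximum, driven by independent noises with constant volatilities. The drift is Lipschitz and the costs are locally H\"older, with the growth conditions (A1) and (A2) below. They may couple the loads and depend on the maxima, as for a fleet of data centers sharing a workload. Our contributions are the following.
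\begin{itemize}
\item[(i)] Before the terminal time, the value function solves the HJB system classically on the closed state space, edges and corners included (Theorem \ref{th:classical}). No convexity is needed. It is also $C^1$ in the running maxima when the costs are locally Lipschitz, the terminal cost is $C^1$ in the maxima, and the Hamiltonian is $C^1$ in the maxima and the gradient (Theorem \ref{th:m}).
\item[(ii)] Comparison holds between merely semicontinuous sub- and supersolutions, in growth classes which contain $e^{CR^2}$ for every $C$. The integral condition describing these classes is necessary and sufficient, for every choice of the data (Theorem \ref{th:comparison}).
\item[(iii)] In the model of \cite{CC}, with no added assumption, $v$ is $C^{1,2,1}$ before the terminal time and there is a unique optimal control. It is given by a feedback which is locally Lipschitz in the state and nondecreasing in $m$. The derivative $-v_m$ is the marginal peak tariff times the probability that the optimal load reaches the level $m$ (Theorem \ref{th:DC}).
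\end{itemize}

The key step is to show that the semigroup of reflected Brownian motion and its running maximum smooths in $\ell$ at the same rates as the heat semigroup, uniformly up to the corner. It does not smooth in $m$, but it propagates H\"older continuity in that variable, and this is enough for a Schauder theory. Several of our tools are borrowed. Solving HJB equations by a fixed point based on a partially smoothing semigroup is a method from infinite dimensional control \cite{CDP,MT}, and the passage from smoothing to Schauder estimates is well known; see for example \cite{CL}. Frikha and Li \cite{FL} used the joint law of Brownian motion and its maximum as a parametrix for uncontrolled equations. The integral condition in (ii) is the one found by T\"acklind \cite{Ta} for the heat equation, and we use the dyadic iteration presented in \cite{Gr}. Our proofs do not rely on the dynamic programming principle or on the comparison theorem of \cite{CC}.

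\section{The Control Problem for Reflected Loads and Their Maxima}

Let $T>0$, and let $W$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Let $A$ be a nonempty compact metric space, and let $\cA_t$ be the set of progressively measurable $A$-valued processes on $[t,T]$.

\subsection{State Process}

The state space is
\[
D=\{z=(\ell,m)\in\RR^d\times\RR^d:\ 0\le\ell_i\le m_i,\ i=1,\dots,d\}.
\]
We write $\jb z=1+|z|$ and denote by $e_1,\dots,e_d$ the canonical basis of $\RR^d$. The operations $\vee$ and $\wedge$ act componentwise. \emph{The operators $\nabla$ and $\Delta$ act on the variable $\ell$ only.} For $\delta\in\cA_t$, the state $Z=(L,M)$ started from $z$ at time $t$ is defined by
\begin{equation}\label{fo:state}
dL_s=\mu(s,Z_s,\delta_s)\,ds+dW_s+dK_s,\qquad L_t=\ell,\qquad M^i_s=m_i\vee\max_{t\le r\le s}L^i_r,
\end{equation}
where $K^i$ is the Skorokhod reflection term which keeps $L^i$ nonnegative. Other floors and other constant positive volatilities reduce to this case by an affine change of units. We assume throughout:

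\begin{itemize}
\item[(A1)] The drift $\mu:[0,T]\times D\times A\to\RR^d$ is continuous, and for some $C_0>0$,
\[
|\mu(t,z,\delta)|\le C_0(1+|\ell|),\qquad |\mu(t,z,\delta)-\mu(t,z',\delta)|\le C_0|z-z'|.
\]
\end{itemize}
The map sending $m$ and the unreflected path to $(L,M)$ is nonanticipative and Lipschitz for the uniform norm. Hence \eqref{fo:state} has a unique solution, constructed path by path.

\subsection{Costs and Value Function}

Fix $\alpha\in(0,1]$. For a scalar or vector function $f$ on $D$ and $q\ge0$, set
\[
Nf(z)=|f(z)|+\sup_{z'\in D,\ 0<|z'-z|\le1}\frac{|f(z')-f(z)|}{|z'-z|^\alpha},\qquad
|f|_q=\sup_{D}\frac{|f(z)|}{\jb z^q},\qquad \|f\|_q=\sup_{D}\frac{Nf(z)}{\jb z^q}.
\]
Since $\jb{z'}\le\jb z(1+|z'-z|)$, we have for all $z,z'\in D$
\begin{equation}\label{fo:increment}
|f(z')-f(z)|\le2\|f\|_q\jb z^q(1+|z'-z|)^q|z'-z|^\alpha .
\end{equation}
Our second standing assumption is:
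\begin{itemize}
\item[(A2)] The costs $c:[0,T]\times D\times A\to\RR$ and $g:D\to\RR$ are continuous, and for some $q\ge0$ we have $\|c(t,\cdot,\delta)\|_q+\|g\|_q\le C_0$ for all $(t,\delta)$.
\end{itemize}
The objective and the value function are
\[
J(t,z;\delta)=\EE\Bigl[\int_t^Tc(s,Z_s,\delta_s)\,ds+g(Z_T)\Bigr],\qquad V(t,z)=\inf_{\delta\in\cA_t}J(t,z;\delta).
\]
Unless stated otherwise, constants $C$ depend only on $d,T,\alpha,C_0$ and on the orders of the weights and derivatives involved.

\subsection{The Data Center Model}\label{se:model}

In \cite{CC}, $d=1$, $A$ is a compact interval, and the load is reflected at $\ellbar$ and follows
\[
dL_s=[-\lambda(L_s-\Theta_s)+\delta_s]\,ds+\sigma\,dW_s+dK_s .
\]
The peak charge $\kappa\int_t^T\varphi'(L_s)\,dM_s$ equals $\kappa(\varphi(M_T)-\varphi(m))$, see \cite[Proposition 2.1]{CC}, so the value function is
\[
v(t,\ell,m)=\inf_{\delta\in\cA_t}\EE\Bigl[\int_t^T\Bigl((a+bL_s-\alpha_0)\delta_s+\frac\beta2\delta_s^2-\Pi_s(B_s-L_s)^+\Bigr)ds+\kappa\bigl(\varphi(M_T)-\varphi(m)\bigr)\Bigr].
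\]
We study it under the following hypothesis.
\begin{itemize}
\item[(DC)] The constants $\sigma,\beta,\kappa$ are positive, the functions $\Theta,B,\Pi$ are continuous, and $\varphi$ is locally Lipschitz on $[\ellbar,\infty)$ with a derivative of polynomial growth.
\end{itemize}
In \cite{CC}, $\varphi$ is convex, nondecreasing, $C^2$ and of polynomial growth. Then $0\le\varphi'(r)\le\varphi(r+1)-\varphi(r)$, so (DC) holds. In the units $(\ell-\ellbar)/\sigma$ and $(m-\ellbar)/\sigma$, hypothesis (DC) implies (A1) and (A2) with $\alpha=1$. The terminal cost is $\kappa\varphi$, and $V=v+\kappa\varphi(m)$.

\section{Regularity of the State Process and of Its Semigroup}

We first record the pathwise estimates we need. Let $W^*=\max_{t\le s\le T}|W_s-W_t|$.

\begin{lemma}[Pathwise estimates]\label{le:path}
For $t\le r\le s\le T$,
\[
\jb{Z_s}\le C(\jb z+W^*),\qquad |Z_s-Z_r|\le C(\jb z+W^*)(s-r)+C\max_{r\le r'\le s}|W_{r'}-W_r|.
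\]
These two bounds hold for any drift bounded by $C_0(1+|L_s|)$. If $Z'$ is the solution of \eqref{fo:state} started from $z'$ with the same control, then $|Z_s-Z'_s|\le C|z-z'|$.
\end{lemma}

\begin{proof}
The first and last bounds follow from the Lipschitz property of the Skorokhod map and of the running maximum, together with Gronwall's lemma. For the second one, the increments of $L^i$ and $M^i$ over $[r,s]$ are bounded by the oscillation of the unreflected path over that interval.
\end{proof}

Let $Z^0=(L^0,M^0)$ be the state process with $\mu=0$, and let $Q_sf(z)=\EE[f(Z^0_s)]$, with $Z^0_0=z$, be its Markov semigroup. The pairs $(L^{0,i},M^{0,i})$ are independent, and $L^{0,i}$ has the law of $|\ell_i+W^i|$. The smoothing properties of $Q$ come from the next estimate, whose point is that the constant does not depend on $m$.

\begin{lemma}[Kernel estimate]\label{le:kernel}
Let $m\in(0,\infty)^d$. The law of $Z^0_s$ has a density $\mathsf p_s(z,z')$ with respect to a measure $\nu_m$ which does not depend on $(s,\ell)$. This density is smooth in $(s,\ell)\in(0,\infty)\times\prod_i[0,m_i]$. It satisfies $\partial_s\mathsf p=\frac12\Delta\mathsf p$, and $\partial_{\ell_i}\mathsf p=0$ when $\ell_i=0$. For all integers $k,n\ge0$,
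\begin{equation}\label{fo:kernel}
\int\Bigl(1+\frac{|z'-z|}{\sqrt s}\Bigr)^n|\nabla^k\mathsf p_s(z,z')|\,\nu_m(dz')\le C_{k,n}\,s^{-k/2}.
\end{equation}
If $f$ is Borel with polynomial growth, $Q_sf(z)$ can be differentiated in $(s,\ell)$ under the integral sign.
\end{lemma}

\begin{proof}
By independence we may assume $d=1$. Let $\gamma$ be the standard Gaussian density and $\omega_j=(j+\frac12)\pi$. For $0\le x,y\le r$, the density at time $1$ of $|x+W|$ killed at the level $r$ is given by the method of images and by the eigenfunction expansion:
\begin{align}
\mathsf k(r;x,y)&=\sum_{j\in\mathbb Z}(-1)^j\bigl[\gamma(y-x+2jr)+\gamma(y+x+2jr)\bigr]\label{fo:images}\\
&=\frac2r\sum_{j\ge0}e^{-\omega_j^2/(2r^2)}\cos\frac{\omega_jx}r\,\cos\frac{\omega_jy}r .\label{fo:spectral}
\end{align}
At time $s$ it is $\mathsf k_s(r;x,y)=s^{-1/2}\mathsf k(r/\sqrt s;x/\sqrt s,y/\sqrt s)$. Start $Z^0$ from $z=(x,m)$. For $r\ge m$ we have $\PP(L^0_s\in dy,\ M^0_s\le r)=\mathsf k_s(r;x,y)\,dy$ on $[0,r]$, and $\mathsf k_s(r;x,r)=0$. Consequently the law of $Z_s^0$, in the variable $z'=(y,r)$, is the sum of
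\[
\mathsf k_s(m;x,y)\,dy\quad\text{on }[0,m]\times\{m\}
\qquad\text{and}\qquad
\partial_r\mathsf k_s(r;x,y)\,dy\,dr\quad\text{on }\{r>m,\ 0\le y\le r\}.
\]
This defines $\nu_m$ and $\mathsf p_s$. Both densities are even in $x$ and solve the heat equation in $(s,x)$.

By scaling, it suffices to prove \eqref{fo:kernel} for $s=1$ and all $m>0$. For $r\le1$, formula \eqref{fo:spectral} gives
\[
|\partial_x^k\mathsf k|+|\partial_x^k\partial_r\mathsf k|\le C\sum_{j\ge0}(\omega_j/r)^{k+4}e^{-\omega_j^2/(2r^2)}\le C .
\]
Thus the region $r\le1$ contributes a bounded amount to \eqref{fo:kernel}.

For $r\ge1$ we use \eqref{fo:images}. For $j\ne0$,
\[
|y\pm x+2jr|\ge(2r-x-y)+2(|j|-1),
\]
and both $2r-x-y$ and $x+y$ are at least $|x-y|$. The terms with $j=0$ do not depend on $r$. Since $|\gamma^{(k)}(\xi)|\le C_ke^{-\xi^2/4}$, we obtain
\[
|\partial_x^k\mathsf k|\le Ce^{-(x-y)^2/4},\qquad |\partial_x^k\partial_r\mathsf k|\le Ce^{-(2r-x-y)^2/4}.
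\]
The first bound controls the integral over $\{r=m\}$. On $\{r>m\}$ we use the nonnegative variables $\xi=r-x$ and $\eta=r-y$. Since $|z'-z|\le2(\xi+\eta)$, the integral is at most
\[
C\int_0^\infty\!\!\int_0^\infty(1+2\xi+2\eta)^ne^{-(\xi+\eta)^2/4}\,d\xi\,d\eta<\infty .
\]
Finally $2r-x-y\ge2r-m-y\ge0$. For fixed $m$, the rescaled pointwise bounds therefore provide dominating functions, locally uniformly in $(s,x)$, which justifies differentiation under the integral sign.
\end{proof}

\begin{proposition}[Smoothing in the load variables]\label{pr:smoothing}
Let $q\ge0$ and $\|f\|_q<\infty$. For every $k\ge0$, the function $(s,z)\mapsto\nabla^kQ_sf(z)$ extends continuously to $(0,T]\times D$. On this set $\partial_sQ_sf=\frac12\Delta Q_sf$, and $\partial_{\ell_i}Q_sf=0$ when $\ell_i=0$. Moreover $|Q_sf-f|_q\le Cs^{\alpha/2}\|f\|_q$, and
\begin{align}
|\nabla^kQ_sf|_q&\le Cs^{-k/2}|f|_q,&&k\ge0,\label{fo:Q1}\\
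|\nabla^kQ_sf|_q&\le Cs^{(\alpha-k)/2}\|f\|_q,&&k\ge1,\label{fo:Q2}\\
\|\nabla^kQ_sf\|_q&\le Cs^{-k/2}\|f\|_q,&&k\ge1.\label{fo:Q3}
\end{align}
If $\ell_i=m_i$ and $0<\eps\le1$, then
\begin{equation}\label{fo:Q4}
|Q_sf(\ell,m+\eps e_i)-Q_sf(\ell,m)|\le C\eps^{1+\alpha}s^{-1/2}\jb z^q\|f\|_q .
\end{equation}
\end{proposition}

\begin{proof}
The continuity of $Q_sf$ on $D$ and the bound on $Q_sf-f$ follow from Lemma \ref{le:path} and \eqref{fo:increment}. For the derivatives, we first work on the dense set where all the $m_i$ are positive. There \eqref{fo:Q1} follows from \eqref{fo:kernel}. For $k\ge1$, the identity $Q_s1=1$ gives
\[
\nabla^kQ_sf(z)=\int\bigl(f(z')-f(z)\bigr)\nabla^k\mathsf p_s(z,z')\,\nu_m(dz'),
\]
and \eqref{fo:Q2} follows from \eqref{fo:increment} and \eqref{fo:kernel}.

We turn to \eqref{fo:Q3}. By \eqref{fo:Q2} at the orders $k$ and $k+1$, a displacement of $\ell$ of size $\eps\le1$ changes $\nabla^kQ_sf$ by at most
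\[
C\jb z^q\|f\|_q\,s^{(\alpha-k)/2}\min\{1,\eps s^{-1/2}\}\le C\jb z^q\|f\|_q\,s^{-k/2}\eps^\alpha .
\]
Next let $m'\ge m$ componentwise, with $|m'-m|\le1$. By the definition of the running maximum,
\[
Q_sf(\ell,m')=Q_s\tilde f(\ell,m),\qquad\text{where }\tilde f(y,r)=f(y,r\vee m').
\]
On the support of $\nu_m$ we have $r\ge m$, hence $|\tilde f(z')-f(z')|\le\|f\|_q\jb{z'}^q|m'-m|^\alpha$. By \eqref{fo:kernel}, replacing $m$ with $m'$ changes $\nabla^kQ_sf$ by at most $C\jb z^q\|f\|_qs^{-k/2}|m'-m|^\alpha$. Two general points $(\ell,m)$ and $(\ell',m')$ are joined through $(\ell,m\vee m')$ and $(\ell',m\vee m')$. This proves \eqref{fo:Q3} on the dense set.

Since $\partial_s\nabla^kQ_sf=\frac12\Delta\nabla^kQ_sf$, each $\nabla^kQ_sf$ is also locally Lipschitz in $s>0$, uniformly for bounded $z$. It therefore extends continuously to $(0,T]\times D$, and the identities and estimates extend with it.

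Finally, let $\ell_i=m_i$. At time $s$, the states started from $(\ell,m)$ and $(\ell,m+\eps e_i)$ differ by at most $\eps$, and only on the event $\{M^{0,i}_s<m_i+\eps\}$. Since $L^{0,i}\ge m_i+W^i$, this event has probability at most $\PP(\max_{[0,s]}W^i<\eps)\le\eps s^{-1/2}$. On this event the $i$-th pair of coordinates is bounded by $m_i+1$, and the event is independent of the other pairs. This gives \eqref{fo:Q4}.
\end{proof}

\section{A Priori Regularity of the Value Function}

For $n\ge1$, let $V^n$ be the value function obtained by evaluating $\mu$, $c$ and $g$ at $z\wedge n$ instead of $z$. The map $z\mapsto z\wedge n$ sends $D$ into itself, is $1$-Lipschitz, and does not increase $|\ell|$ or $|z|$. So the truncated data satisfy (A1) and (A2) with the same constants.

\begin{proposition}[Spatial H\"older continuity]\label{pr:apriori}
We have $\|V(t)\|_q+\|V^n(t)\|_q\le C$ for all $t$ and $n$, and $V^n\to V$ locally uniformly on $[0,T]\times D$.
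\end{proposition}

\begin{proof}
By Lemma \ref{le:path} and \eqref{fo:increment}, $\|J(t,\cdot\,;\delta)\|_q\le C$ uniformly in $\delta$, for the original and the truncated data. A bound of this type passes to the infimum. For a given control, the two problems have the same trajectory and the same cost on the event $\{C(\jb z+W^*)\le n\}$. On its complement both costs are bounded by $C(\jb z+W^*)^q$. The convergence follows.
\end{proof}

\section{The HJB System}

\subsection{Classical Solution Formulation}

We use the full Hamiltonian and the associated operator
\[
\cH(t,z,p)=\min_{\delta\in A}\{\mu(t,z,\delta)\cdot p+c(t,z,\delta)\},\qquad
G[u]=-u_t-\tfrac12\Delta u-\cH(t,z,\nabla u).
\]
The function $\cH$ is continuous. By (A1) and (A2), for $p,p'\in\RR^d$ and $P:D\to\RR^d$,
\begin{equation}\label{fo:H}
\begin{split}
|\cH(t,z,p)-\cH(t,z,p')|&\le C_0(1+|\ell|)|p-p'|,\\
N[\cH(t,\cdot,P(\cdot))](z)&\le C\jb z^q+C\jb z\,NP(z).
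\end{split}
\end{equation}
If $\mu$ is bounded, the factors $1+|\ell|$ and $\jb z$ in front of $|p-p'|$ and $NP$ can be replaced by constants.

\begin{definition}[Classical solution]\label{de:classical}
Let $\cC$ be the space of continuous functions $u$ on $[0,T]\times D$ with the following two properties. The derivatives $u_t$, $\nabla u$, $\nabla^2u$ exist in the interior and extend continuously to $[0,T)\times D$. For $t<T$ and each $i$,
\begin{equation}\label{fo:BC}
u_{\ell_i}(t,z)=0\quad\text{if }\ell_i=0,\qquad\qquad
\lim_{\eps\downarrow0}\frac{u(t,\ell,m+\eps e_i)-u(t,\ell,m)}\eps=0\quad\text{if }\ell_i=m_i .
\end{equation}
A classical solution of the HJB system is a function $u\in\cC$ such that $G[u]=0$ on $[0,T)\times D$ and $u(T,\cdot)=g$.
\end{definition}

At a corner, the equation and all the active boundary conditions are thus required simultaneously. As in \cite{CC}, we say that $u$ is $C^{1,2,1}$ if $u$, $u_t$, $\nabla u$, $\nabla^2u$ and all the $u_{m_i}$ are continuous. The next lemma shows that elements of $\cC$ can be used as if they were $C^{1,2,1}$.

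\begin{lemma}[Approximation and It\^o's formula]\label{le:approx}
Let $u\in\cC$.
\begin{itemize}
\item[(i)] The limit in \eqref{fo:BC} is locally uniform on $\{t<T,\ \ell_i=m_i\}$.
\item[(ii)] There are functions $u^\eps$, of class $C^{1,2,1}$ for $t<T$ and $z$ in a neighborhood of $D$, such that $u^\eps\to u$ locally uniformly on $[0,T]\times D$ and $(u^\eps_t,\nabla u^\eps,\nabla^2u^\eps)\to(u_t,\nabla u,\nabla^2u)$ locally uniformly on $[0,T)\times D$. Moreover $u^\eps_{\ell_i}=0$ when $\ell_i=0$, and $u^\eps_{m_i}\to0$ locally uniformly on $\{t<T,\ \ell_i=m_i\}$.
\item[(iii)] If $Z$ solves \eqref{fo:state}, then on $[t,T)$
\[
du(s,Z_s)=\bigl(u_t+\tfrac12\Delta u\bigr)(s,Z_s)\,ds+\nabla u(s,Z_s)\cdot\bigl(\mu(s,Z_s,\delta_s)\,ds+dW_s\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell_i=m_i$. By \eqref{fo:BC}, the continuous function $r\mapsto u(t,\ell+re_i,m+re_i)$ has right derivative $u_{\ell_i}(t,\ell+re_i,m+re_i)$. This derivative is continuous, so the function is $C^1$, and
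\[
u(t,\ell,m+\eps e_i)-u(t,\ell,m)=\int_0^\eps\bigl[u_{\ell_i}(t,\ell+re_i,m+re_i)-u_{\ell_i}(t,\ell+re_i,m+\eps e_i)\bigr]dr .
\]
The continuity of $u_{\ell_i}$ gives (i). For (ii), define on the set where $|\ell_i|<m_i+\eps$ for all $i$
\[
u^\eps(t,\ell,m)=\eps^{-d}\int_{m+[\eps,2\eps]^d}u(t,|\ell_1|,\dots,|\ell_d|,r)\,dr .
\]
The Neumann conditions make the even extension of $u$ twice continuously differentiable in $\ell$, and the average is $C^1$ in $m$. The derivative $u^\eps_{m_i}$ is an average, over vectors $r\in[0,2\eps]^d$ with $r_i=0$, of
\[
\eps^{-1}\bigl[u(t,\ell,m+r+2\eps e_i)-u(t,\ell,m+r+\eps e_i)\bigr].
\]
When $\ell_i=m_i$, this tends to $0$ locally uniformly by (i). The other claims in (ii) follow from continuity. To obtain (iii), apply It\^o's formula to $u^\eps$ and let $\eps\downarrow0$, recalling that $dK^i$ is carried by $\{L^i=0\}$ and $dM^i$ by $\{L^i=M^i\}$.
\end{proof}

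\subsection{Viscosity Solution Formulation}

For a $C^{1,2,1}$ test function $\psi$ and a point $(t,z)\in[0,T)\times D$, consider the list of numbers
\begin{equation}\label{fo:list}
G[\psi](t,z);\qquad -\psi_{\ell_i}(t,z)\ \text{ for each $i$ with }\ell_i=0;\qquad -\psi_{m_i}(t,z)\ \text{ for each $i$ with }\ell_i=m_i .
\end{equation}

\begin{definition}[Viscosity solution]
An upper semicontinuous $u:[0,T]\times D\to\RR$ is a viscosity subsolution if $u(T,\cdot)\le g$ and the smallest number in \eqref{fo:list} is nonpositive at every local maximum of $u-\psi$ in $[0,T)\times D$. A lower semicontinuous $w:[0,T]\times D\to\RR$ is a viscosity supersolution if $w(T,\cdot)\ge g$ and the largest number in \eqref{fo:list} is nonnegative at every local minimum of $w-\psi$. A viscosity solution is a function which is both.
\end{definition}

For the model of \cite{CC}, this is the definition given there, after adding $\kappa\varphi(m)$ to the unknown and to the test functions.

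\begin{remark}\label{re:consistent}
A function $u\in\cC$ with $G[u]\le0$ and $u(T,\cdot)\le g$ is a viscosity subsolution. Indeed, at a local maximum of $u-\psi$, one-sided differentiation and \eqref{fo:BC} give $\psi_{m_i}\ge0$ if $\ell_i=m_i$, and $\psi_{\ell_i}\ge0$ if $0=\ell_i<m_i$. If $z$ is interior, then $G[\psi]\le G[u]$. The same argument applies to supersolutions.
\end{remark}

\section{Classical Solutions of the HJB System}

\subsection{The Value Function as a Classical Solution}

The proof of our main theorem uses the following linear result.

\begin{lemma}[Linear problem]\label{le:linear}
Let $q\ge0$ and $\|g\|_q\le F$. Let $f$ be continuous on $[0,T)\times D$, with $\|f(s)\|_q\le F(T-s)^{-1/2}$. Then
\begin{equation}\label{fo:duhamel}
u(t)=Q_{T-t}g+\int_t^TQ_{s-t}f(s)\,ds
\end{equation}
belongs to $\cC$, solves $u_t+\frac12\Delta u+f=0$ with $u(T)=g$, and satisfies $|\nabla^ku(t)|_q\le CF(T-t)^{(\alpha-k)/2}$ for $k=1,2$.
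\end{lemma}

\begin{proof}
The first term of \eqref{fo:duhamel} is covered by Proposition \ref{pr:smoothing}, so we assume $g=0$. By \eqref{fo:Q1}, $|u(t)|_q\le CF\sqrt{T-t}$. The map $s\mapsto f(s)$ is continuous on $[0,T)$ for the norm $|\cdot|_{q+1}$. By Proposition \ref{pr:smoothing}, $\nabla^kQ_{s-t}f(s)(z)$ is therefore continuous in $(t,s,z)$ for $t<s<T$. For $k=1,2$, it is bounded by
\[
CF\jb z^q(s-t)^{(\alpha-k)/2}(T-s)^{-1/2},
\]
thanks to \eqref{fo:Q2}. This is integrable in $s$, so we may differentiate under the integral, and the stated bounds follow. The substitution $s=t+\theta(T-t)$ and dominated convergence show that $u$, $\nabla u$ and $\nabla^2u$ are continuous on $[0,T)\times D$.

The function $u_\eta(t)=\int_{t+\eta}^TQ_{s-t}f(s)\,ds$ satisfies $\partial_tu_\eta=-Q_\eta f(t+\eta)-\frac12\Delta u_\eta$. As $\eta\downarrow0$, $u_\eta$ tends to $u$ and the right-hand side tends to $-f-\frac12\Delta u$, locally uniformly on $[0,T)\times D$. This gives the equation. The Neumann condition is inherited from $Q$. By \eqref{fo:Q4}, the difference quotient in \eqref{fo:BC} is bounded by
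\[
CF\jb z^q\eps^\alpha\int_t^T(s-t)^{-1/2}(T-s)^{-1/2}ds,
\]
which tends to $0$.
\end{proof}

\begin{theorem}[Classical solvability]\label{th:classical}
Under (A1) and (A2), the value function $V$ is a classical solution of the HJB system. For $t<T$,
\begin{equation}\label{fo:main}
\begin{gathered}
|\nabla V(t)|_{q+2}\le C(T-t)^{(\alpha-1)/2},\qquad \|\nabla V(t)\|_{q+1}\le C(T-t)^{-1/2},\\
|V_t(t)|_{q+2}+|\nabla^2V(t)|_{q+2}\le C(T-t)^{\alpha/2-1}.
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the truncated problem.} Fix $n$ and work with the truncated data. The drift is then bounded and the costs have finite norm $\|\cdot\|_0$. In this step only, constants may depend on $n$. Let $\rho(t)=e^{-\Lambda(T-t)}\sqrt{T-t}$ with $\Lambda>0$. Using $e^{-x}\le x^{-1/4}$, we get
\[
\rho(t)\int_t^T\frac{ds}{\sqrt{s-t}\,\rho(s)}\le\Lambda^{-1/4}\sqrt{T-t}\int_t^T(s-t)^{-3/4}(T-s)^{-1/2}ds\le C\Lambda^{-1/4}.
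\]
Let $\mathcal X$ be the set of continuous $P:[0,T)\times D\to\RR^d$ with $\sup_t\rho(t)\|P(t)\|_0\le R$. It is complete for the distance $\sup_t\rho(t)|P(t)-P'(t)|_0$. For $P\in\mathcal X$, define $u$ by \eqref{fo:duhamel} with $f=\cH(\cdot,\cdot,P)$, and set $\Phi P=\nabla u$. This function is continuous by Lemma \ref{le:linear}. By \eqref{fo:Q3} and the bounded drift version of \eqref{fo:H},
\[
\rho(t)\|\Phi P(t)\|_0\le C+C\Lambda^{-1/4}R .
\]
By \eqref{fo:Q1}, $\Phi$ is Lipschitz with constant $C\Lambda^{-1/4}$. For large $\Lambda$ and $R$, it is a contraction of $\mathcal X$. The function $u$ associated with its fixed point is a bounded classical solution with $\|\nabla u(t)\|_0\le C(T-t)^{-1/2}$. By the verification result of the appendix, $u=V^n$.

\emph{Step 2: a bound independent of $n$.} Keep $u=V^n$ and $f=\cH(\cdot,\cdot,\nabla u)$, with the truncated Hamiltonian. By Step 1,
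\[
S=\sup_{t<T}\sqrt{T-t}\,\|\nabla u(t)\|_{q+1}
\]
is finite. For $0<\tau\le(T-t)/2$, the semigroup property gives
\[
u(t)=Q_\tau u(t+\tau)+\int_t^{t+\tau}Q_{s-t}f(s)\,ds .
\]
Here $\|u(t+\tau)\|_q\le C$ by Proposition \ref{pr:apriori}, and $\|f(s)\|_{q+2}\le C(1+S)(T-t)^{-1/2}$ by \eqref{fo:H}, with constants independent of $n$. So \eqref{fo:Q3} yields, for every $z$,
\[
N[\nabla u(t)](z)\le C\tau^{-1/2}\jb z^q+C(1+S)\tau^{1/2}(T-t)^{-1/2}\jb z^{q+2}.
\]
For each $z$ we choose $\tau=\theta^2(T-t)\jb z^{-2}$, with $0<\theta\le1/2$. This gives $S\le C/\theta+C\theta\sqrt T(1+S)$. Taking $\theta$ small, we obtain $S\le C$.

\emph{Step 3: passage to the limit.} By Proposition \ref{pr:apriori}, $V$ is continuous. Let $t_n\to t<T$. By Step 2 and the Arzel\`a--Ascoli theorem, the sequence $\nabla V^n(t_n)$ is relatively compact for locally uniform convergence on $D$. Every limit point is the gradient in $\ell$ of $V(t)$ in the interior of $D$, so there is only one. It follows that $\nabla V$ extends continuously to $[0,T)\times D$, that $\nabla V^n\to\nabla V$ locally uniformly there, and that $\|\nabla V(t)\|_{q+1}\le C(T-t)^{-1/2}$.

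By dominated convergence, $V$ satisfies \eqref{fo:duhamel} with $f=\cH(\cdot,\cdot,\nabla V)$. This $f$ is continuous, and $\|f(s)\|_{q+2}\le C(T-s)^{-1/2}$ by \eqref{fo:H}. Lemma \ref{le:linear}, with $q+2$ in place of $q$, shows that $V$ is a classical solution and bounds $\nabla V$ and $\nabla^2V$. The bound on $V_t$ follows from the equation.
\end{proof}

\subsection{Differentiability in the Running Maximum}

Since there is no smoothing in $m$, differentiability in this variable has to come from the data.

\begin{theorem}[Derivative in the running maximum]\label{th:m}
Assume (A1) and (A2) with $\alpha=1$. Assume also that the derivatives $g_{m_i}$, $\cH_{m_i}$, $i=1,\dots,d$, and $\cH_p$ exist and are continuous. Then $V$ is $C^{1,2,1}$ on $[0,T)\times D$, and
\begin{equation}\label{fo:Vm}
V_{m_i}(t,z)=\EE\Bigl[\cE\Bigl(g_{m_i}(Z^0_T)\mathbf 1_{\{\tau=\infty\}}+\int_t^{\tau\wedge T}\cH_{m_i}\bigl(s,Z^0_s,\nabla V(s,Z^0_s)\bigr)ds\Bigr)\Bigr].
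\end{equation}
Here $Z^0$ starts from $z$ at time $t$, $\tau=\inf\{s\in[t,T]:L^{0,i}_s=m_i\}$ with $\inf\emptyset=\infty$, and $\cE$ is the value at $T$ of the stochastic exponential of $\int_t^\cdot\cH_p(s,Z^0_s,\nabla V(s,Z^0_s))\cdot dW_s$.
\end{theorem}

\begin{proof}
For $0<\eps\le1$, let $w^\eps(t,z)=\eps^{-1}[V(t,\ell,m+\eps e_i)-V(t,\ell,m)]$. Subtracting the equations at the two points, we find
\[
w^\eps_t+\tfrac12\Delta w^\eps+\mu^\eps\cdot\nabla w^\eps+c^\eps=0,
\]
where $\mu^\eps$ and $c^\eps$ are the averages of $\cH_p$ and $\cH_{m_i}$ over the segment joining the two arguments of $\cH$. By (A1), (A2), Proposition \ref{pr:apriori} and \eqref{fo:main},
\[
|\mu^\eps|\le C_0(1+|\ell|),\qquad |w^\eps|+|c^\eps|\le C\jb z^{q+2}.
\]
As $\eps\downarrow0$, $\mu^\eps$ and $c^\eps$ converge to $\cH_p$ and $\cH_{m_i}$ evaluated at $(t,z,\nabla V)$, locally uniformly on $[0,T)\times D$.

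Define $\cE^\eps$ like $\cE$, with integrand $\mu^\eps(s,Z^0_s)$. All these integrands are bounded by a constant times $\jb z+\max_{t\le r\le s}|W_r-W_t|$. By Bene\v s' criterion \cite[Corollary 3.5.16]{KS}, this implies $\EE[\cE^\eps]=\EE[\cE]=1$.

Up to time $\tau\wedge T$, the process $(L^0,M^0+\eps e_i)$ is the driftless state started from $(\ell,m+\eps e_i)$. So Lemma \ref{le:approx}(iii) applies to both terms of $w^\eps(s,Z^0_s)$. Under the measure $\cE^\eps\,d\PP$, the process $Z^0$ has drift $\mu^\eps$ by Girsanov's theorem, and Lemma \ref{le:path} bounds all the moments of $\max_s\jb{Z^0_s}$. Hence
\[
w^\eps(t,z)=\EE[\cE^\eps Y^\eps],\qquad Y^\eps=w^\eps(\tau\wedge T,Z^0_{\tau\wedge T})+\int_t^{\tau\wedge T}c^\eps(s,Z^0_s)\,ds,
\]
and $\EE[\cE^\eps|Y^\eps|^2]\le C\jb z^{2q+4}$.

Now let $(t_n,z_n,\eps_n)\to(t,z,0)$ with $t<T$, and denote the corresponding objects by $\tau_n,\cE_n,Y_n$. The state paths, extended by constants before their starting times, converge uniformly. We have $\PP(\tau=T)=0$. On $\{\tau=\infty\}$, $\tau_n=\infty$ for large $n$, and the first term of $Y_n$ tends to $g_{m_i}(Z^0_T)$. On $\{\tau<T\}$, the process $L^{0,i}$ almost surely exceeds $m_i$ immediately after $\tau$, also when $m_i=0$. There $\tau_n\to\tau$, and the first term of $Y_n$ tends to $0$ by Lemma \ref{le:approx}(i). Thus $Y_n$ converges almost surely to the factor of $\cE$ in \eqref{fo:Vm}.

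Next, $\cE_n\to\cE$ in probability, hence in $L^1$ by Scheff\'e's lemma. Together with the bound on $\EE[\cE_n|Y_n|^2]$, this shows that $\cE_nY_n$ is uniformly integrable. So $w^{\eps_n}(t_n,z_n)$ converges to the right-hand side of \eqref{fo:Vm}. Since the sequence was arbitrary, this limit is continuous in $(t,z)$. Thus $V$ has a continuous right derivative in $m_i$, which proves the theorem.
\end{proof}

\subsection{Comparison Principle}

Having a classical solution, we can use it as a test function and avoid doubling the variables. Set
\[
D_R=\{z\in D:\max_im_i\le R\},\qquad \Sigma_R=\{z\in D_R:\max_i\ell_i=R\}.
\]
When $d=1$, $\Sigma_R$ is the single point $(R,R)$.

\begin{lemma}[Local comparison]\label{le:local}
Let $R>0$, $t_1\in(0,T]$, $t_0<t_1$ and $I=(t_0,t_1]\cap[0,T]$. Let $u$ be a viscosity subsolution, and let $U\in\cC$ satisfy $G[U]\ge0$ wherever $t<T$ and $\max_i\ell_i\le R$. If $u\le U$ on $\{t_1\}\times D_R$ and on $\bar I\times\Sigma_R$, then $u\le U$ on $I\times D_R$.
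\end{lemma}

\begin{proof}
Otherwise, for some $\eta>0$, the supremum $\theta$ of $u-U-\eta/(t-t_0)$ over $I\times D_R$ is positive. Let $E=\{z\in D_{R+1}:\max_i\ell_i\le R\}$. Let $\cB$ be the compact set of points of $\bar I\times E$ at which $t=t_1$, or $\max_i\ell_i=R$, or $\max_im_i=R+1$. Put $\chi(m)=\sum_i((m_i-R)^+)^2$. By hypothesis, $u\le U$ on $\cB\cap\{\chi=0\}$. By upper semicontinuity, we can fix $n$ such that $u-U-n\chi\le\theta/2$ on $\cB$. Set
\[
\phi(t,z)=\frac\eta{t-t_0}+n\chi(m)-\eta'\sum_i(\ell_i+m_i).
\]
We choose $\eta'>0$ so small that $u-U-\phi\le3\theta/4$ on $\cB\cap(I\times E)$ and, using \eqref{fo:H}, that
\begin{equation}\label{fo:strict}
G[U+\phi]\ge\frac{\eta}{2(t_1-t_0)^2}\qquad\text{on }(I\times E)\setminus\cB .
\end{equation}

Let $U^\eps$ be given by Lemma \ref{le:approx}, and let $(t_\eps,z_\eps)$ maximize $u-U^\eps-\phi$ over $I\times E$. Along a subsequence, these points converge to a maximizer $(\bar t,\bar z)$ of $u-U-\phi$. The maximum is at least $\theta$, so $(\bar t,\bar z)$ belongs to $(I\times E)\setminus\cB$, a relatively open subset of $[0,T)\times D$. For small $\eps$, we can therefore use $\psi=U^\eps+\phi$ as a test function at $(t_\eps,z_\eps)$.

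If $\ell_i=0$ at that point, then $-\psi_{\ell_i}=\eta'>0$. If $\ell_i=m_i$, then $m_i<R$, and $-\psi_{m_i}=\eta'-U^\eps_{m_i}>0$ for small $\eps$. The subsolution property forces $G[\psi](t_\eps,z_\eps)\le0$. In the limit, this contradicts \eqref{fo:strict}.
\end{proof}

\begin{theorem}[Comparison principle with sharp growth condition]\label{th:comparison}
Assume (A1) and (A2), and let $h:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing.
\begin{itemize}
\item[(i)] Suppose $\int_0^\infty dR/h(R)=\infty$. Let $u$ be a viscosity subsolution and $w$ a viscosity supersolution such that, for all large $R$,
\[
u\le e^{Rh(R)}\quad\text{and}\quad w\ge-e^{Rh(R)}\qquad\text{on }[0,T]\times\Sigma_R .
\]
Then $u\le V\le w$ on $[0,T]\times D$. In particular, $V$ is the only viscosity solution, and the only classical solution, satisfying these two bounds.
\item[(ii)] Suppose $\int_0^\infty dR/h(R)<\infty$. Then there is a viscosity subsolution $u\in\cC$ with $u(T,\cdot)=g$ and $|u|\le e^{Rh(R)}$ on $[0,T]\times D_R$ for all large $R$, such that $u>V$ at some point.
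\end{itemize}
\end{theorem}

\begin{proof}
(i) We prove $u\le V$. Apart from the fact that $V$ is a classical solution, the argument uses only the continuity of $\cH$ and its Lipschitz bound in $p$. So it also applies to $-w$, $-V$ and the Hamiltonian $-\cH(t,z,-p)$, and gives $V\le w$.

Let $C_1=C_0(1+2\sqrt d)$ and $\tau_*=1/(2C_1)$. For $R\ge1$, set
\[
\tau=\tau(R)=\min\Bigl\{\tau_*,\frac R{32h(2R)}\Bigr\},\qquad k=\frac R{2\tau},\qquad \nu=\frac{k^2}2+C_1Rk,
\]
and $S(t,R)=\max_{D_R}(u-V)^+(t,\cdot)$. Since $V$ has polynomial growth, $u-V\le2e^{2Rh(2R)}$ on $[0,T]\times\Sigma_{2R}$ for large $R$. Given $t_1\in(0,T]$, consider
\[
U=V+S(t_1,2R)+4e^{2Rh(2R)-2kR}\,e^{\nu(t_1-t)}\sum_i\cosh(k\ell_i).
\]
This function belongs to $\cC$. Where $\max_i\ell_i\le2R$, the Lipschitz constant of $\cH$ in $p$ is at most $C_1R$, so the choice of $\nu$ gives $G[U]\ge0$. Also $u\le U$ on $\{t_1\}\times D_{2R}$ and on $[0,t_1]\times\Sigma_{2R}$. We apply Lemma \ref{le:local} with radius $2R$ and $t_0=t_1-\tau$, and evaluate the result on $D_R$. Since $C_1\tau\le1/2$,
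\[
2Rh(2R)+\nu\tau-kR\le\frac{R^2}{16\tau}+\frac{k^2\tau}2-\frac{kR}2=-\frac{R^2}{16\tau}.
\]
We obtain
\begin{equation}\label{fo:step}
S(t,R)\le S(t_1,2R)+4d\,e^{-R^2/(16\tau_*)}\qquad\text{whenever }t\ge0\text{ and }0\le t_1-t<\tau(R).
\end{equation}

Let $R_j=2^jR$. As $h$ is nondecreasing, $\int_{2R_j}^{4R_j}dr/h(r)\le2R_j/h(2R_j)$, and therefore $\sum_j\tau(R_j)=\infty$. Starting from any $s_0=t<T$, the times $s_{j+1}=T\wedge(s_j+\tau(R_j)/2)$ reach $T$ after finitely many steps. Since $S(T,\cdot)=0$, iterating \eqref{fo:step} gives
\[
S(t,R)\le4d\sum_{j\ge0}e^{-4^jR^2/(16\tau_*)}.
\]
The left-hand side is nondecreasing in $R$ and the right-hand side tends to $0$. Hence $u\le V$.

(ii) We add to $V$ a bump which travels to infinity as $t\uparrow T$. Let $\omega(y)=(1-y^2)^+$ and $\phi=\omega^4$. Then $\phi$ is $C^2$, $|\phi'|\le8\omega^3$, and $\phi''=48\omega^2-56\omega^3$. For $\xi\ge1$,
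\begin{equation}\label{fo:bump}
\tfrac12\phi''-\xi|\phi'|+14\xi^2\phi\ge\omega^2\bigl(24-36\xi\omega+14\xi^2\omega^2\bigr)\ge0,
\end{equation}
because $36^2<4\cdot24\cdot14$.

Set $\tilde h(x)=h(x/(2\sqrt d))/(224\sqrt d)$. The function $1/\tilde h$ is integrable and nonincreasing, so $\tilde h(x)/x\to\infty$. For $t<T$ close to $T$, define $X(t)$ by $\int_{X(t)}^\infty dx/\tilde h(x)=T-t$. Then $X'=\tilde h(X)$ and $X(t)\to\infty$ as $t\uparrow T$. Choose $t_*\in(0,T)$ such that, on $[t_*,T)$, the function $X$ is defined, $X\ge2$, and $\tilde h(X)\ge d+C_0(2+X)$. Let $\rho$ be smooth and nondecreasing, equal to $0$ on $[0,t_*]$ and to $1$ near $T$. Define
\[
\zeta(t,\ell)=\rho(t)e^{E(t)}\phi\bigl(|\ell|-X(t)\bigr),\qquad E(t)=56\int_0^{X(t)}\tilde h(x)\,dx,
\]
for $t_*<t<T$, and $\zeta=0$ at other times. This function does not depend on $m$, is even in each $\ell_i$, and vanishes for $|\ell|\le1$. On each bounded set it vanishes for $t$ near $T$. So $u=V+\zeta$ belongs to $\cC$, equals $g$ at time $T$, and exceeds $V$ somewhere.

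On the support of $\zeta$ we have $1\le|\ell|\le X+1$. Using \eqref{fo:H} and $\rho'\ge0$,
\[
-G[u]\ge\zeta_t+\tfrac12\Delta\zeta-C_0(1+|\ell|)|\nabla\zeta|
\ge\rho e^E\Bigl[E'\phi+\tfrac12\phi''-\bigl(X'+d+C_0(2+X)\bigr)|\phi'|\Bigr].
\]
With $\xi=2\tilde h(X)$, we have $X'+d+C_0(2+X)\le\xi$ and $E'=14\xi^2$. By \eqref{fo:bump}, $G[u]\le0$, and $u$ is a viscosity subsolution by Remark \ref{re:consistent}. Finally, if $z\in D_R$ and $\zeta(t,\ell)\ne0$, then $X\le2|\ell|\le2\sqrt dR$. Thus $E\le56X\tilde h(X)\le Rh(R)/2$, which gives the growth bound.
\end{proof}

\begin{remark}
Part (i) with $h=1$ contains the comparison theorem of \cite{CC} and removes its continuity hypothesis. This matters for numerical schemes, because the Barles--Souganidis method \cite{BS} compares half-relaxed limits which are only semicontinuous. Growth $\exp(CR^2\log R)$ is allowed, whereas comparison fails for $\exp(R^2(\log R)^{1+\eps})$. The function built in (ii) is a subsolution; we do not claim that a second solution exists for every choice of the data.
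\end{remark}

\section{Implications for the Data Center}

We return to the model of Section \ref{se:model}. The statements are given in the original units, so that $D=\{\ellbar\le\ell\le m\}$.

\begin{theorem}[Solution of the data center problem]\label{th:DC}
Assume (DC).
\begin{itemize}
\item[(i)] The function $v+\kappa\varphi(m)$ is a classical solution of the HJB system, and it is the unique viscosity solution in each of the classes of Theorem \ref{th:comparison}(i). For some $C$ and $n$ depending on the data,
\begin{equation}\label{fo:DCbounds}
|v_\ell|+\sqrt{T-t}\,\bigl(|v_t|+|v_{\ell\ell}|\bigr)\le C(1+|m|)^n\qquad\text{on }[0,T)\times D .
\end{equation}
\item[(ii)] For every initial condition, the state equation with the feedback
\[
\delta^*(t,\ell,m)=\operatorname{proj}_A\Bigl(-\frac{v_\ell(t,\ell,m)+a+b\ell-\alpha_0}\beta\Bigr)
\]
has a pathwise unique strong solution $(L^*,M^*)$. The process $\delta^*(s,L^*_s,M^*_s)$ is the unique optimal control, up to $ds\otimes d\PP$-null sets.
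\item[(iii)] The function $v$ is $C^{1,2,1}$ on $[0,T)\times D$ if and only if $\varphi$ is $C^1$. In this case
\begin{equation}\label{fo:marginal}
v_m(t,\ell,m)=-\kappa\varphi'(m)\Psi(t,\ell,m),\qquad\text{where }\Psi(t,\ell,m)=\PP\Bigl(\max_{t\le s\le T}L^*_s\ge m\Bigr).
\end{equation}
\item[(iv)] If $\varphi$ is $C^1$ and nondecreasing, then $\delta^*$ is nondecreasing in $m$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorems \ref{th:classical} and \ref{th:comparison} with $\alpha=1$.

(ii) The feedback is bounded and continuous. By \eqref{fo:main}, it is locally Lipschitz in $(\ell,m)$, uniformly for $t$ in compact subsets of $[0,T)$. The closed loop equation can therefore be solved path by path by Picard iteration. By Lemma \ref{le:path}, the solution does not explode and extends continuously to $T$. It is unique, and it is a nonanticipative functional of the Brownian path.

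The expression minimized in $\cH$ is a quadratic polynomial in $\delta$ with leading coefficient $\beta/2$, and its minimizer over the interval $A$ is $\delta^*$. So the identity \eqref{fo:verification} of the appendix gives, for every $\delta\in\cA_t$,
\[
J(t,z;\delta)-V(t,z)\ge\frac\beta2\,\EE\int_t^T|\delta_s-\delta^*(s,Z_s)|^2ds,
\]
and shows that the left-hand side vanishes for the feedback control. Conversely, the state of any optimal control solves the closed loop equation. This proves uniqueness.

(iii) If $v$ is $C^{1,2,1}$, then by \eqref{fo:BC} the function $\kappa\varphi$ has the continuous right derivative $-v_m(t,m,m)$, so $\varphi$ is $C^1$. Conversely, let $\varphi$ be $C^1$. The Hamiltonian does not depend on $m$. Its minimizer is unique and continuous, so $\cH$ is $C^1$ in $p$, and $\cH_p$ is the drift evaluated at the minimizer. Theorem \ref{th:m} applies. Under $\cE\,d\PP$, the process $Z^0$ solves the closed loop equation, so it has the law of the optimal state. Thus \eqref{fo:Vm} reads $V_m=\kappa\varphi'(m)(1-\Psi)$, which is \eqref{fo:marginal}.

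(iv) Consider the optimal states started from $(\ell,m)$ and $(\ell',m)$, with $\ell<\ell'$ and the same noise. If the loads meet before the upper one reaches $m$, the two states coincide from then on. So the lower load cannot reach $m$ unless the upper one does, and $\Psi$ is nondecreasing in $\ell$. By \eqref{fo:marginal}, $v(t,\ell',m)-v(t,\ell,m)$ is then nonincreasing in $m\ge\ell'$. Hence $v_\ell$ is nonincreasing in $m$, and $\delta^*$ is nondecreasing in $m$.
\end{proof}

Part (iv) says that a data center which has already set a higher peak curtails less, whatever the demand-response incentive. We conclude by describing the solution near the terminal time and near the corner.

\begin{proposition}[Terminal and corner behavior]\label{pr:sharp}
Assume (DC) with $\varphi$ of class $C^1$. For fixed $m>\ellbar$ in the first limit and fixed $t<T$ in the second,
\[
\lim_{t\uparrow T}\frac{v(t,m,m)}{\sqrt{T-t}}=\kappa\sigma\varphi'(m)\sqrt{\frac2\pi},\qquad
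\lim_{m\downarrow\ellbar}\,(m-\ellbar)^2\log\bigl(1-\Psi(t,\ellbar,m)\bigr)=-\frac{\pi^2\sigma^2(T-t)}8 .
\]
\end{proposition}

\begin{proof}
We use the units in which $\ellbar=0$ and $\sigma=1$. Start from $(m,m)$ at time $t$. The following estimates come from Lemma \ref{le:path} and are uniform in the control. The expected running cost is $O(T-t)$. The floor is reached with a probability exponentially small in $1/(T-t)$, so
\[
\EE[M_T-m]=\EE\Bigl[\max_{t\le s\le T}(W_s-W_t)\Bigr]+O(T-t)=\sqrt{2(T-t)/\pi}+O(T-t).
\]
Also $M_T-m\le C((T-t)\jb z+W^*)$. Since $\varphi'$ is continuous with polynomial growth,
\[
\EE\bigl|\varphi(M_T)-\varphi(m)-\varphi'(m)(M_T-m)\bigr|=o(\sqrt{T-t}).
\]
This proves the first limit.

For the second one, start from $(0,m)$ with $m\le1$, and use the notation of Theorem \ref{th:m}. We have $1-\Psi=\EE[\cE'\mathbf 1_{\{\tau=\infty\}}]$, where $\cE'$ is the exponential stopped at $\tau\wedge T$. Its integrand is bounded by $2C_0$, so each moment of $\cE'$ and of $1/\cE'$ is bounded uniformly in $m$. By H\"older's inequality, for every $p>1$,
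\[
C_p^{-1}\,\PP(\tau=\infty)^p\le1-\Psi\le C_p\,\PP(\tau=\infty)^{1/p}.
\]
By \eqref{fo:spectral}, $\PP(\tau=\infty)\sim\frac4\pi\exp(-\pi^2(T-t)/(8m^2))$ as $m\downarrow0$. We take logarithms, let $m\downarrow0$, and then let $p\downarrow1$.
\end{proof}

Unless $\varphi$ is constant, the first limit shows that the regularity in Theorem \ref{th:DC} does not extend to $t=T$, and that the power of $T-t$ in \eqref{fo:DCbounds} cannot be improved. The second limit, with \eqref{fo:marginal} and the monotonicity of $\Psi$ in $\ell$, shows that $v_m+\kappa\varphi'(m)$ vanishes to infinite order at the corner.

\appendix
\section{Verification Argument}

This appendix uses only Lemmas \ref{le:path} and \ref{le:approx}.

\begin{proposition}[Verification]
Let $u$ be a classical solution such that $|u|+\sqrt{T-t}\,|\nabla u|\le C\jb z^n$ for some $C$ and $n$. Set
\[
\Gamma(s,z,\delta)=\mu(s,z,\delta)\cdot\nabla u(s,z)+c(s,z,\delta)-\cH(s,z,\nabla u(s,z))\ge0 .
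\]
Then $u=V$, and for every $\delta\in\cA_t$,
\begin{equation}\label{fo:verification}
J(t,z;\delta)-u(t,z)=\EE\int_t^T\Gamma(s,Z_s,\delta_s)\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma \ref{le:approx}(iii) on $[t,T']$ with $T'<T$. By Lemma \ref{le:path}, the stochastic integral is a martingale, and for some $n'$,
\begin{equation}\label{fo:domination}
\Gamma(s,Z_s,\delta_s)\le C(T-s)^{-1/2}(\jb z+W^*)^{n'}.
\end{equation}
Taking expectations and letting $T'\uparrow T$, we obtain \eqref{fo:verification} by dominated convergence. In particular $u\le V$.

The function $\Gamma$ is continuous on $[0,T)\times D\times A$, and its minimum over the compact set $A$ is $0$. So there is a Borel map $\hat\delta$ with $\Gamma(s,z,\hat\delta(s,z))=0$. Divide $[t,T]$ into $k$ equal intervals $[t_j,t_{j+1})$, and define a control $\delta^k$ and its state $Z^k$ recursively by $\delta^k_s=\hat\delta(t_j,Z^k_{t_j})$ on $[t_j,t_{j+1})$. Fix $s<T$ and a Brownian path, and let $j$ be the index of the interval containing $s$. By Lemma \ref{le:path}, the states stay in a compact set independent of $k$, and $|Z^k_s-Z^k_{t_j}|\to0$ as $k\to\infty$. By uniform continuity, $\Gamma(s,Z^k_s,\delta^k_s)\to0$. In view of \eqref{fo:verification} and \eqref{fo:domination}, $J(t,z;\delta^k)\to u(t,z)$. Hence $V\le u$.
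\end{proof}

\begin{thebibliography}{99}

\bibitem{BDR} G. Barles, C. Daher and M. Romano, Optimal control on the $L^\infty$ norm of a diffusion process, \emph{SIAM J. Control Optim.} 32 (1994).

\bibitem{BS} G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4 (1991).

\bibitem{Ba} E. N. Barron, The Bellman equation for control of the running max of a diffusion and applications to look-back options, \emph{Appl. Anal.} 48 (1993).

\bibitem{BHY} L. Bo, Y. Huang and X. Yu, Stochastic control problems with state-reflections arising from relaxed benchmark tracking, arXiv:2302.08302.

\bibitem{BPZ} O. Bokanowski, A. Picarelli and H. Zidani, Dynamic programming and error estimates for stochastic control problems with maximum cost, \emph{Appl. Math. Optim.} 71 (2015).

\bibitem{CDP} P. Cannarsa and G. Da Prato, Second-order Hamilton--Jacobi equations in infinite dimensions, \emph{SIAM J. Control Optim.} 29 (1991).

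\bibitem{CC} R. Carmona and X. Cui, A singular control problem for data center electricity cost minimization, arXiv:2608.09794.

\bibitem{CL} S. Cerrai and A. Lunardi, Smoothing effects and maximal H\"older regularity for non-autonomous Kolmogorov equations in infinite dimension, arXiv:2111.05421.

\bibitem{DI} P. Dupuis and H. Ishii, On oblique derivative problems for fully nonlinear second-order elliptic PDE's on domains with corners, \emph{Hokkaido Math. J.} 20 (1991).

\bibitem{FL} N. Frikha and L. Li, Weak uniqueness and density estimates for SDEs with coefficients depending on some path-functionals, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56 (2020).

\bibitem{Gr} A. Grigor'yan, Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds, \emph{Bull. Amer. Math. Soc.} 36 (1999).

\bibitem{HS} A. C. Heinricher and R. H. Stockbridge, Optimal control of the running max, \emph{SIAM J. Control Optim.} 29 (1991).

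\bibitem{IK} H. Ishii and T. Kumagai, Nonlinear Neumann problems for fully nonlinear elliptic PDEs on a quadrant, arXiv:2108.13107.

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{KPZ} A. Kr\"oner, A. Picarelli and H. Zidani, Infinite horizon stochastic optimal control problems with running maximum cost, \emph{SIAM J. Control Optim.} 56 (2018).

\bibitem{MT} F. Masiero and G. Tessitore, Partial smoothing of delay transition semigroups acting on special functions, arXiv:2109.00410.

\bibitem{Pe} G. Peskir, Maximum process problems in optimal control theory, \emph{J. Appl. Math. Stoch. Anal.} 2005, no. 1, 77--88.

\bibitem{Ta} S. T\"acklind, Sur les classes quasianalytiques des solutions des \'equations aux d\'eriv\'ees partielles du type parabolique, \emph{Nova Acta Soc. Sci. Upsal.} 10 (1936).

\bibitem{WZ} A. Weerasinghe and C. Zhu, Optimal inventory control with path-dependent cost criteria, \emph{Stochastic Process. Appl.} 126 (2016).

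\end{thebibliography}

\end{document}
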